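\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\IF}{\mathsf{IF}}
\newcommand{\LN}{\mathsf{LNIF}}
\newcommand{\LNp}{\mathsf{LNIF}^{+}}
\newcommand{\Calc}{\mathsf{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\qq}{\mathfrak{q}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Last}{\mathit{Last}}
\newcommand{\Next}{\mathit{Next}}

\begin{document}

\title{Sequent Length in Finite Analytic Calculi for Intuitionistic Fuzzy Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
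\titlerunning{Sequent Length for Intuitionistic Fuzzy Logic}
\institute{}
\maketitle

\begin{abstract}
Lyon's linear nested calculus $\LN$ is a cut-free calculus for intuitionistic fuzzy logic, the first-order G\"odel logic of linear frames with constant domains. We ask how many components a sequent needs when derivations may use structural rules and cuts, but only subformulae of the sentence to be proved. In the resulting calculus $\LNp$, four components suffice for propositional theorems, and the worst case for one-variable theorems with at most $n$ subformulae is $\log_2 n\pm O(1)$. For monadic two-variable theorems there is no computable bound. Under the same restriction to subformulae, no sequent, hypersequent, or linear nested calculus with finitely many rule schemata, each sound in every model, saves more than a constant number of components. Both lower bounds therefore hold for all such calculi.

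\keywords{Analytic cut $\cdot$ G\"odel logic $\cdot$ Hypersequents $\cdot$ Linear nested sequents $\cdot$ Lower bounds $\cdot$ Subformula property}
\end{abstract}

\section{Introduction}

Intuitionistic fuzzy logic ($\IF$) is the first-order G\"odel logic of the real unit interval~\cite{Hor69,TakTit84}. It is also the logic of linear relational frames with constant domains. Its standard cut-free calculi handle several ordinary sequents, called \emph{components}, at once. The calculus $\mathsf{HIF}$ of Baaz and Zach~\cite{BaaZac00} collects them into hypersequents~\cite{Avr91}. Lyon's calculus $\LN$~\cite{Lyo20}, which extends a propositional calculus of Kuznets and Lellmann~\cite{KuzLel18}, uses linear nested sequents~\cite{Lel15}, whose components describe successive worlds of a model. Lyon proved that its rules are invertible, that the structural rules are admissible, and that cut can be eliminated.

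This paper asks how far the nesting can be reduced. Call the number of components of a sequent its \emph{length}. For $\LN$ as it stands, long sequents are easy to force, because no rule discards a component when read bottom-up. Already $p_1\supset(p_2\supset\cdots(p_n\supset p_n)\cdots)$ needs length $n+1$. The admissible rules of~\cite{Lyo20} change this. External weakening lets a derivation forget a world, and with arbitrary cuts a fixed length suffices, since one can then follow a Hilbert-style proof.

We study the case between these extremes. Let $\LNp$ be $\LN$ with weakening, contraction, substitution, and cut, and call a derivation \emph{analytic} if it contains only instances of subformulae of the sentence proved. We obtain the following results on the length that analytic derivations require.

\begin{itemize}
\item[$\blacktriangleright$] \emph{Optimality}: No \emph{finite calculus} improves on $\LNp$ by more than an additive constant (Thm.~\ref{thm:opt}). A finite calculus is a sequent, hypersequent, or linear nested calculus given by finitely many schemata, each sound in every model (Def.~\ref{def:calc}).
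\item[$\blacktriangleright$] \emph{One variable}: In $\LNp$, length $\lceil\log_2 n\rceil+4$ suffices for every valid one-variable sentence with $n$ subformulae, and length $4$ suffices for propositional ones (Thm.~\ref{thm:upper}). Every finite calculus needs length $\log_2 n-O(1)$ for some valid one-variable sentences (Thm.~\ref{thm:lower}).
\item[$\blacktriangleright$] \emph{Two variables}: In no finite calculus is there a computable bound on the length needed for valid monadic two-variable sentences (Thm.~\ref{thm:two}).
\end{itemize}

In particular, no finite calculus on ordinary sequents has analytic derivations of all theorems of $\IF$, even if it includes cut.

Sonobe~\cite{Son75} and Corsi~\cite{Cor89} gave ordinary cut-free sequent calculi for the propositional logic and for the first-order logic with non-constant domains, using rules with arbitrarily many premises. Our propositional bound is essentially a reformulation of Sonobe's idea and is included for comparison. Ciabattoni, Lang, and Ramanayake~\cite{CiaLanRam21} translate propositional hypersequent calculi into sequent calculi, at the price of cuts that go beyond subformulae. The closest negative result we know is that of L\'opez-Escobar~\cite{Lop83}, on the failure of cut-free ordinary sequent calculi for the weaker intuitionistic logic of constant domains. It concerns sequents with a single component.

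The monadic fragment of $\IF$ is undecidable~\cite{BaaCiaFer07}, and Rybakov~\cite{Ryb25} proved the same for the two-variable fragment. Undecidability does not by itself force long sequents: classical logic is undecidable and needs only one component. We do borrow two encoding devices from this work, namely comparing the truth values of unary predicates and marking a world by a pair of predicates. Our main tool is a pebble game in the style of Atserias and Dalmau's characterization of resolution width~\cite{AtsDal08}. Here the pebbles lie on worlds, while individuals may be remembered without limit.

The paper is organized as follows. Sect.~\ref{sec:prelim} introduces the semantics and the calculi. Sect.~\ref{sec:strat} defines strategies for the game and proves the optimality of $\LNp$. Sect.~\ref{sec:one} and Sect.~\ref{sec:two} treat one and two variables, and Sect.~\ref{sec:concl} concludes. Two routine proofs are given in App.~\ref{app}.

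\section{Logical Preliminaries}\label{sec:prelim}

As in~\cite{Lyo20}, formulae are built from predicates with $\bot,\land,\lor,\supset,\forall,\exists$, without equality or function symbols. The connective $\supset$ binds most weakly, and we disregard the names of bound variables. In derivations, \emph{parameters} $a,b,\ldots$ from a countably infinite set $\Par$ replace free variables. A \emph{sentence} has neither free variables nor parameters. It is an \emph{$n$-variable} sentence if it can be written with at most $n$ variables, and \emph{monadic} if its predicates have arity at most one.

For a sentence $F$, let $\Sub(F)$ consist of its subformulae and $\bot$, and let $|F|$ be the size of this set. Let $\Phi(F)$ be the set of formulae obtained from members of $\Sub(F)$ by substituting parameters for all free variables.

A \emph{model} consists of a non-empty linear order $W$ of worlds, one non-empty domain, and a persistent valuation, with the usual intuitionistic truth conditions. (NB. The connected frames of~\cite{Lyo20} give the same valid sentences, as they are linear above each world.) The \emph{value} $\val{A}$ is the set of worlds at which $A$ is true. Values are upward closed, and so are linearly ordered by inclusion, which we write as $\le$. On values, $\land,\lor,\forall,\exists$ act as minimum, maximum, infimum, and supremum, while
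\[
\val{A\supset B}=W \text{ if } \val{A}\le\val{B},\qquad \val{A\supset B}=\val{B}\text{ otherwise.}
\]

\begin{definition}[Sequents, Falsification]
A \emph{component} is an expression $\Gamma\vdash\Delta$, where $\Gamma,\Delta$ are finite multisets of formulae. A \emph{sequent} of \emph{length} $n\ge1$ is a \emph{linear nested sequent} $\Gamma_1\vdash\Delta_1\sslash\cdots\sslash\Gamma_n\vdash\Delta_n$ or a \emph{hypersequent} $\Gamma_1\vdash\Delta_1\mid\cdots\mid\Gamma_n\vdash\Delta_n$. The order of components in a hypersequent is immaterial.

A model, with an interpretation of the parameters, \emph{falsifies} the sequent iff there are worlds $w_1,\ldots,w_n$ such that all of $\Gamma_i$ and none of $\Delta_i$ is true at $w_i$. In the linear nested case we also require $w_1\le\cdots\le w_n$.
\end{definition}

The calculi $\LN$ and $\LNp$ are shown in Fig.~\ref{fig:calc}. The added rules are admissible in $\LN$ by the results of~\cite[Sect.~4]{Lyo20}.

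\begin{figure}[t]
\hrule\small
\begin{gather*}
\frac{}{\G\{\Gamma,p(\vec a)\vdash p(\vec a),\Delta\}}(id_1)\qquad
\frac{}{\G\{\Gamma,p(\vec a)\vdash\Delta\}\{\Gamma'\vdash p(\vec a),\Delta'\}}(id_2)\\[3pt]
\frac{}{\G\{\Gamma,\bot\vdash\Delta\}}(\bot_l)\qquad
\frac{\G\{\Gamma,A\vdash\Delta\}\{\Gamma',A\vdash\Delta'\}}{\G\{\Gamma,A\vdash\Delta\}\{\Gamma'\vdash\Delta'\}}(\mathit{lift})\\[3pt]
\frac{\G\{\Gamma,A,B\vdash\Delta\}}{\G\{\Gamma,A\land B\vdash\Delta\}}(\land_l)\qquad
\frac{\G\{\Gamma\vdash A,\Delta\}\quad\G\{\Gamma\vdash B,\Delta\}}{\G\{\Gamma\vdash A\land B,\Delta\}}(\land_r)\\[3pt]
\frac{\G\{\Gamma,A\vdash\Delta\}\quad\G\{\Gamma,B\vdash\Delta\}}{\G\{\Gamma,A\lor B\vdash\Delta\}}(\lor_l)\qquad
\frac{\G\{\Gamma\vdash A,B,\Delta\}}{\G\{\Gamma\vdash A\lor B,\Delta\}}(\lor_r)\\[3pt]
\frac{\G\{\Gamma,B\vdash\Delta\}\quad\G\{\Gamma,A\supset B\vdash A,\Delta\}}{\G\{\Gamma,A\supset B\vdash\Delta\}}(\supset_l)\qquad
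\frac{\G\{\Gamma,A[a/x]\vdash\Delta\}}{\G\{\Gamma,\exists xA\vdash\Delta\}}(\exists_l)\\[3pt]
\frac{\G\{\Gamma,A[a/x],\forall xA\vdash\Delta\}}{\G\{\Gamma,\forall xA\vdash\Delta\}}(\forall_l)\qquad
\frac{\G\{\Gamma\vdash A[a/x],\exists xA,\Delta\}}{\G\{\Gamma\vdash\exists xA,\Delta\}}(\exists_r)\\[3pt]
\frac{\G\sslash\Gamma\vdash\Delta\sslash\widehat C}{\G\sslash\Gamma\vdash\Delta,C}(r_1)\\[3pt]
\frac{\G\{\Gamma\vdash\Delta\sslash\widehat C\sslash\Gamma'\vdash\Delta'\}\quad\G\{\Gamma\vdash\Delta\sslash\Gamma'\vdash\Delta',C\}}{\G\{\Gamma\vdash\Delta,C\sslash\Gamma'\vdash\Delta'\}}(r_2)
\end{gather*}
\hrule
\begin{gather*}
\frac{\G\{\Gamma\vdash\Delta\}}{\G\{\Gamma,\Gamma'\vdash\Delta,\Delta'\}}(iw)\quad
\frac{\G\{\Gamma,A,A\vdash\Delta\}}{\G\{\Gamma,A\vdash\Delta\}}(ic_l)\quad
\frac{\G\{\Gamma\vdash A,A,\Delta\}}{\G\{\Gamma\vdash A,\Delta\}}(ic_r)\\[3pt]
\frac{\G\sslash\Hs}{\G\sslash{}\vdash{}\sslash\Hs}(ew)\quad
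\frac{\G}{\G[b/a]}(sub)\quad
\frac{\G\{\Gamma\vdash A,\Delta\}\quad\G\{\Gamma,A\vdash\Delta\}}{\G\{\Gamma\vdash\Delta\}}(cut)
\end{gather*}
\hrule
\caption{The calculus $\LN$ (top) and the further rules of $\LNp$ (bottom). Braces display parts of a sequent from left to right, and contexts may be empty. In $(r_1)$ and $(r_2)$, either $C$ is $A\supset B$ and $\widehat C$ is $A\vdash B$, or $C$ is $\forall xA$ and $\widehat C$ is ${}\vdash A[a/x]$. In the latter case, and in $(\exists_l)$, the parameter $a$ does not occur in the conclusion.}
\label{fig:calc}
\end{figure}

\begin{definition}[Finite Calculus]\label{def:calc}
A \emph{schema} has finitely many premises and a conclusion. Each is a list of components and \emph{sequent variables}, and components may contain \emph{multiset variables} besides formulae. Every sequent variable occurs in the conclusion. Every multiset variable occurs only in antecedents or only in consequents. Some parameters not in the conclusion may be declared \emph{eigenvariables}.

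An \emph{instance} substitutes formulae for predicates (avoiding capture), multisets for multiset variables, possibly empty lists of components for sequent variables, and parameters for parameters. Eigenvariables must go to distinct parameters that occur in none of the other substituted material.

A schema is \emph{sound in every model} iff, whenever a model falsifies the conclusion of an instance, it falsifies some premise after a reinterpretation of the eigenvariables. A \emph{finite calculus} consists of finitely many such schemata, all for linear nested sequents or all for hypersequents, and possibly $(sub)$. Side conditions that exclude some instances are allowed.
\end{definition}

This is the notion of soundness verified for $\LN$ in~\cite{Lyo20}. Examples of finite calculi are $\LN$, $\LNp$, and $\mathsf{HIF}$ without its eliminable density rule. Ordinary sequents are the case of length one. A schema may decompose several formulae at once, to any fixed depth.

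\begin{definition}[Required Length]
A derivation of ${}\vdash F$ is \emph{analytic} iff all its formulae lie in $\Phi(F)$. We let $\ell_{\Calc}(F)$ be the least $k$ such that ${}\vdash F$ has an analytic derivation in $\Calc$ whose sequents have length at most $k$, or $\infty$ if there is none. We write $\ell(F)$ when $\Calc$ is $\LNp$.
\end{definition}

\section{Strategies and the Optimality of $\LNp$}\label{sec:strat}

A derivation with short sequents can inspect only a few worlds at a time. We now describe an opponent who passes every such inspection, perhaps without possessing a countermodel.

Let $\Phi$ be a set of formulae without free variables that is closed under immediate subformulae, where those of $\forall xA$ and $\exists xA$ are all $A[a/x]$. For a non-empty $X\subseteq\Par$, let $\Phi_X$ consist of the members of $\Phi$ with parameters in $X$.

\begin{definition}[Labellings, Demands]
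A \emph{state} over $X$ is a set $s\subseteq\Phi_X$ that satisfies the following for all formulae of $\Phi_X$ and all $a\in X$:
\begin{itemize}
\item $\bot\notin s$, and if $A\supset B\in s$ and $A\in s$, then $B\in s$;
\item $A\land B\in s$ iff both of $A,B$ are in $s$, and $A\lor B\in s$ iff at least one is;
\item $\forall xA\in s$ implies $A[a/x]\in s$, and $A[a/x]\in s$ implies $\exists xA\in s$.
\end{itemize}
A \emph{$\Phi$-labelling} over $X$ is a family $(s_w)_{w\in W}$ of states over $X$, indexed by a non-empty linear order of worlds, such that $w\le u$ implies $s_w\subseteq s_u$. It has three kinds of \emph{demands} at a world $w$:
\begin{itemize}
\item each $\exists xA\in s_w$, which is \emph{met} iff $A[a/x]\in s_w$ for some $a\in X$;
\item each $\forall xA\in\Phi_X\setminus s_w$, which is met iff $A[a/x]\notin s_w$ for some $a\in X$;
\item each $A\supset B\in\Phi_X\setminus s_w$, which is met iff $A\in s_u$ and $B\notin s_u$ for some $u\ge w$.
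\end{itemize}
\end{definition}

Reading membership in $s_w$ as truth at $w$, we may speak of a labelling falsifying a sequent with formulae in $\Phi_X$.

\begin{lemma}[Truth]\label{lem:truth}
If a labelling meets all its demands, then there is a model with worlds $W$ and domain $X$ in which each $A\in\Phi_X$ is true at $w$ iff $A\in s_w$.
\end{lemma}
\begin{proof}
See App.~\ref{app}.\qed
\end{proof}

A \emph{position} is a labelling with finitely many worlds and parameters, taken up to renaming of worlds. An \emph{extension} of a position adds worlds and parameters without changing the status of old formulae at old worlds. For a $\Phi(F)$-position over $X$ and a map $f:Y\to X$ with $Y$ finite and non-empty, the \emph{pull-back} along $f$ has the states $\{A\in\Phi(F)_Y: Af\in s_w\}$. Here $Af$ results from applying $f$ to the parameters of $A$.

\begin{definition}[Strategy]
A \emph{$k$-strategy} for $F$ is a set $\St$ of $\Phi(F)$-positions, each with at most $k$ worlds, such that:
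\begin{description}
\item[(S1)] $\St$ is closed under pull-backs and under deleting some, but not all, worlds;
\item[(S2)] if $\pp\in\St$ has fewer than $k$ worlds, then each demand of $\pp$ is met in some extension of $\pp$ in $\St$.
\end{description}
It \emph{falsifies} a sequent iff one of its positions does, and \emph{refutes} $F$ iff it falsifies ${}\vdash F$.
\end{definition}

By (S1), a strategy that falsifies a substitution instance of a sequent over $\Phi(F)$ falsifies the sequent itself.

\begin{lemma}\label{lem:open}
If $k\ge2$ and $\ell(F)>k$, then some $k$-strategy refutes $F$.
\end{lemma}
\begin{proof}
Take the positions whose associated sequents cannot be derived within length $k$. The details are in App.~\ref{app}.\qed
\end{proof}

A converse holds, up to a constant, for every finite calculus. The proof is by compactness. It is related to the theorem of Lahav and Avron~\cite{LahAvr13} that hypersequent derivations from substitution-closed assumptions need cuts only on formulae of the assumptions.

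\begin{lemma}\label{lem:rule}
For each schema that is sound in every model there is a number $c$ with the following property. Let $\St$ be a $k$-strategy for a sentence $F$, and take an instance of the schema with formulae in $\Phi(F)$ and a conclusion of length at most $k-c$. If $\St$ falsifies the conclusion, then it falsifies a premise.
\end{lemma}
\begin{proof}
\emph{The template.} Replace each multiset variable of the schema by a new propositional variable. Replace each sequent variable $\Hs$ by the two components ${}\vdash\delta_{\Hs}$ and $\gamma_{\Hs}\vdash{}$, in this order, with new propositional variables $\delta_{\Hs},\gamma_{\Hs}$. The result is an instance of the schema, which we call the \emph{template}. Write $S^\circ$ for the template version of a premise or conclusion $S$.

Let $\Psi$ consist of $\bot$ and all formulae obtained from subformulae of the template by substituting parameters for free variables and eigenvariables. Then $\Psi_X$ is finite for finite $X$. Fix a finite non-empty set $X_0$ containing the parameters of the template that are not eigenvariables.

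\emph{Translating positions.} Let $\sigma$ be an instance with formulae in $\Phi(F)$, and let $\qq$ be a $\Phi(F)$-position containing its parameters. Let $f$ map a finite set $X\supseteq X_0$ to parameters of $\qq$, agreeing with $\sigma$ on the parameters of the schema that are not eigenvariables. Define a $\Psi$-position $\qq^f$ over $X$, with the same worlds, as follows.
\begin{itemize}
\item A formula in the predicates of the schema is true at $w$ iff its translation is true at $w$ in $\qq$. The translation applies $f$ to parameters and then $\sigma$ to predicates. By the eigenvariable condition it is an instance of a subformula of a formula in the given rule instance, so it lies in $\Phi(F)$.
\item A new propositional variable of an antecedent is true iff all the formulae it stands for under $\sigma$ are true. One of a consequent is true iff some of them is true. Here $\gamma_{\Hs}$ stands for all antecedent formulae of $\sigma\Hs$, and $\delta_{\Hs}$ for all its consequent formulae.
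\end{itemize}
Since translation commutes with the logical operators, $\qq^f$ is a position. Let $g$ send the eigenvariables into $X$, and let $S'$ be $\sigma S$ with each eigenvariable $\sigma(e)$ replaced by $f(g(e))$. We claim:
\begin{quote}
$(*)$\quad $\qq$ falsifies $S'$ iff $\qq^f$ falsifies $S^\circ g$ and $\qq$ falsifies each non-empty $\sigma\Hs$ with $\Hs$ in $S$.
\end{quote}
From left to right, give ${}\vdash\delta_{\Hs}$ the least and $\gamma_{\Hs}\vdash{}$ the greatest world used for $\sigma\Hs$. If $\sigma\Hs$ is empty, reuse a neighbouring world. From right to left, only the linear nested case needs an argument. Let $w\le w'$ be the worlds given to these two components. Among the worlds falsifying $\sigma\Hs$, replace those below $w$ by $w$ and those above $w'$ by $w'$. They still falsify $\sigma\Hs$, because all its consequent formulae are false at $w$ and all its antecedent formulae are true at $w'$. This proves $(*)$.

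\emph{Passing to a limit.} Suppose that no $c$ works. For each $c$ choose a counterexample, with a $k_c$-strategy $\St_c$ and an instance $\sigma_c$. Choose $\pp_c\in\St_c$ falsifying the conclusion. By (S1), we may assume that $\pp_c$ has at most $k_c-c$ worlds and contains all parameters of the instance.

Say that a $\Psi$-position \emph{occurs at $c$} iff it arises by deleting worlds from some $\qq^f$, formed with $\sigma_c$, where $\qq\in\St_c$ extends $\pp_c$. Fix a non-principal ultrafilter on $\mathbb N$. Call a position \emph{good} iff the set of $c$ at which it occurs belongs to the ultrafilter.

Some good position falsifies the conclusion of the template. Indeed, by $(*)$, at each $c$ there occurs such a position over $X_0$ with no more worlds than that conclusion has components. There are only finitely many of these.

Moreover, each demand of a good position $\rr$ is met in a good extension. Let $\rr$ have $m$ worlds and parameter set $X$, and fix $b\notin X$. Suppose that $\rr$ occurs at some $c>m$ through $\qq$ and $f$. Delete from $\qq$ all worlds except those of $\pp_c$ and $\rr$. Fewer than $k_c$ remain, so (S2) gives an extension in which the translated demand is met. For a quantifier demand, extend $f$ by sending $b$ to the witness. For an implication demand, add the witnessing world to $\rr$ if necessary. Thus an extension of $\rr$ meeting the demand occurs at $c$, with at most $m+1$ worlds and with parameters in $X\cup\{b\}$. One of these finitely many extensions is good.

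By scheduling demands fairly, we obtain a chain of good positions whose union meets all its demands and falsifies the conclusion of the template. Lem.~\ref{lem:truth} turns the union into a model. By soundness, this model falsifies $S^\circ g$ for some premise $S$ and some $g$, and hence so does a member of the chain. That member occurs at some $c$, through some $\qq$. Since $\qq$ extends $\pp_c$ and every sequent variable occurs in the conclusion, $\qq$ falsifies each non-empty $\sigma_c\Hs$. By $(*)$, it falsifies a substitution instance of $\sigma_cS$. So $\St_c$ falsifies the premise $\sigma_cS$, a contradiction.\qed
\end{proof}

\begin{theorem}[Optimality of $\LNp$]\label{thm:opt}
For every finite calculus $\Calc$ there is a constant $c$ such that, for all sentences $F$:
\begin{enumerate}
\item[(i)] if a $k$-strategy refutes $F$, then $\ell_{\Calc}(F)>k-c$;
\item[(ii)] $\ell(F)\le\ell_{\Calc}(F)+c$.
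\end{enumerate}
\end{theorem}
\begin{proof}
Let $c\ge2$ bound the constants of Lem.~\ref{lem:rule} for the schemata of $\Calc$. Consider an analytic derivation with sequents of length at most $k-c$. Whenever a $k$-strategy falsifies one of its sequents, it falsifies a premise of that sequent. This also holds for $(sub)$, by (S1). As derivations are finite, the end sequent is not falsified, which proves (i). For (ii), assume that $\ell_{\Calc}(F)$ is finite and put $k=\ell_{\Calc}(F)+c$. By (i), no $k$-strategy refutes $F$, so $\ell(F)\le k$ by Lem.~\ref{lem:open}.\qed
\end{proof}

Both of our lower bounds use labellings that lack a witness at just one world. The flaw is moved elsewhere whenever a derivation gets too close to it. In the next lemma, $J$ is the set of worlds under inspection.

\begin{lemma}\label{lem:move}
Let $k\ge1$ and let $W$ be a linear order. Let $\K$ be a set of pairs $(h,J)$, where $h$ is a $\Phi(F)$-labelling over $\Par$ with worlds $W$, and $J\subseteq W$ has at most $k$ elements. Suppose that for each $(h,J)\in\K$:
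\begin{description}
\item[(K1)] $h$ meets all implication demands, and all quantifier demands at worlds in $J$;
\item[(K2)] $(h,J')\in\K$ for all $J'\subseteq J$;
\item[(K3)] if $|J|<k$, $w\in W$, and $X$ is finite, then there is $(h',J\cup\{w\})\in\K$ such that $h'$ and $h$ agree on $\Phi(F)_X$ at all worlds in $J\cup\{w\}$.
\end{description}
If $F$ is false at some world of some labelling in $\K$, then a $k$-strategy refutes $F$.
\end{lemma}
\begin{proof}
For each $(h,J)\in\K$ with $J\neq\emptyset$, restrict $h$ to $J$ and pull it back along all maps $f:Y\to\Par$ with $Y$ finite and non-empty. The resulting positions satisfy (S1), by (K2). A quantifier demand is met by extending $f$ to reach a witness in $h$. For an implication demand, take a world $w$ meeting it in $h$ and apply (K3) with $X=f(Y)$. This gives (S2). Finally, apply (K3) to $(h,\emptyset)$ and a world where $F$ is false.\qed
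\end{proof}

\section{Sentences with One Variable}\label{sec:one}

We begin with the upper bound, which turns a strategy with logarithmically many worlds into a countermodel. Building models from sequences of types is standard for one-variable fragments (cf.~\cite{CaiMetRodTuy22,GabKurWolZak03}). We combine it with Savitch's device of repeated halving~\cite{Sav70}.

Fix a sentence $F$ whose only variable is $x$, and a $k$-strategy $\St$ for $F$. Up to Thm.~\ref{thm:upper}, all positions and extensions are taken in $\St$. The \emph{type} of a parameter $a$ at a world $w$ is
\[
\tp(a,w):=\{A\in\Sub(F):A[a/x]\in s_w\}.
\]
Give each position a fictitious last world $\infty$, not counted among its worlds, with $\tp(a,\infty):=\Sub(F)$. This is the only type containing $\bot$. The \emph{core} of a type is the set of sentences in it. The core of $\tp(a,w)$ does not depend on $a$, and we denote it by $\core(w)$.

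A \emph{path} is a sequence of types $t_0\subsetneq\cdots\subsetneq t_l$, with $l\ge0$, such that $A\supset B\in t_{i+1}\setminus t_i$ implies $A\in t_i$ and $B\notin t_i$. For a world $w$ of a position $\pp$, we write $w^+$ for its successor in $\pp$, which may be $\infty$.

\begin{lemma}\label{lem:path}
Let $\pp$ have at most $k-3$ worlds, let $w$ be one of them, and let $a$ be a parameter of $\pp$. Let $U$ be the set of types $\tp(a,u)$, with $w\le u\le w^+$, in extensions of $\pp$. Then there is a path within $U$ from $\tp(a,w)$ to $\tp(a,w^+)$.
\end{lemma}
\begin{proof}
It suffices to find a next step from each $t\in U$ other than $\tp(a,w^+)$. Consider all extensions of $\pp$ with worlds $w\le u<u'\le w^+$ such that $\tp(a,u)=t\ne\tp(a,u')$. There is one with $u'=w^+$. Choose one in which $t':=\tp(a,u')$ is minimal, and delete all new worlds except $u,u'$. Fewer than $k$ worlds remain.

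Let $A\supset B\in t'\setminus t$. By (S2), a further extension has a world $v\ge u$ such that $\tp(a,v)$ contains $A$ and omits $B$. This type omits $A\supset B$, so $v<u'$ and $\tp(a,v)\subsetneq t'$. Minimality gives $\tp(a,v)=t$. Hence $t,t'$ is a path.\qed
\end{proof}

The \emph{profile} of a parameter in $\pp$ is the tuple of its types at all worlds of $\pp$. Call $\pp$ \emph{full} iff no extension with the same worlds realizes a new profile. There are finitely many profiles, so every position has a full extension with the same worlds. By (S1), no extension of a full position realizes a new profile on the old worlds.

A \emph{bundle} is a non-empty set of paths that all pass through the same set of cores and that supply witnesses in the following sense. Let $c$ be one of these cores, with $\bot\notin c$. For each $\exists xA\in c$, some path has a type with core $c$ containing $A$. For each $\forall xA\in\Sub(F)\setminus c$, some path has a type with core $c$ omitting $A$.

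A bundle \emph{spans} $(\pp,w)$ iff the pairs of endpoints of its paths are exactly the pairs $(\tp(a,w),\tp(a,w^+))$ for the parameters $a$ of $\pp$. Last, let $Z(\pp,w)$ be the set of numbers $|\core(u)|$, where $u$ is a world of an extension of $\pp$ and $\core(w)\subsetneq\core(u)\subsetneq\core(w^+)$.

\begin{lemma}\label{lem:bundle}
If $\pp$ is full and has $n$ worlds, $|Z(\pp,w)|<2^d$, and $n+d+3\le k$, then some bundle spans $(\pp,w)$.
\end{lemma}
\begin{proof}
We use induction on $d$.

\emph{Base case.} Suppose that $Z(\pp,w)$ is empty, as it is when $d=0$. Take one path from Lem.~\ref{lem:path} for each parameter of $\pp$. Each passes through exactly the cores $\core(w)$ and $\core(w^+)$. A quantifier demand at $w$, or at $w^+\ne\infty$, has a witness in an extension by (S2). By fullness it has a witness in $\pp$. So these paths form a bundle.

\emph{Inductive step.} Otherwise, let $z$ be a median of $Z(\pp,w)$. Take an extension $\qq$ of $\pp$ with exactly one new world $u$, where $w<u<w^+$ and $|\core(u)|=z$. We may assume that $\qq$ is full. The members of $Z(\qq,w)$ are members of $Z(\pp,w)$ below $z$, and those of $Z(\qq,u)$ are members above $z$. Both sets thus have fewer than $2^{d-1}$ elements. The inductive hypothesis gives bundles $R_1$ and $R_2$ spanning $(\qq,w)$ and $(\qq,u)$.

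For each parameter $a$ of $\qq$, join every path of $R_1$ from $\tp(a,w)$ to $\tp(a,u)$ with every path of $R_2$ from $\tp(a,u)$ to $\tp(a,w^+)$. Every path of $R_1$ and $R_2$ is used, so the joined paths form a bundle. Its pairs of endpoints are those realized in $\qq$ at $w,w^+$. Since $\pp$ is full, these are the pairs realized in $\pp$.\qed
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
Every valid one-variable sentence $F$ satisfies $\ell(F)\le\lceil\log_2|F|\rceil+4$. If $F$ is also quantifier-free, then $\ell(F)\le4$.
\end{theorem}
\begin{proof}
Let $d=\lceil\log_2|F|\rceil$ and suppose that $\ell(F)>d+4$. By Lem.~\ref{lem:open}, a $(d+4)$-strategy refutes $F$. It contains a full position $\pp$ with a single world $w$, at which $F$ is false. As $Z(\pp,w)\subseteq\{1,\ldots,|F|-1\}$, Lem.~\ref{lem:bundle} gives a bundle spanning $(\pp,w)$. All its paths end in $\Sub(F)$.

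Let $C$ be the chain of cores of the bundle that omit $\bot$, and order $W:=C\times\mathbb Z$ lexicographically. A \emph{run} along a path of the bundle is a map $\rho$ from $W$ to types which, for each $c\in C$, maps $\{c\}\times\mathbb Z$ monotonically onto the types of that path with core $c$. There are countably many runs, so we may regard them as parameters. Declare $A[\rho/x]$ true at $v\in W$ iff $A\in\rho(v)$. All runs agree on sentences, and their values are types taken from states, so this defines a labelling.

If $A\supset B\notin\rho(v)$, then the last type on the path of $\rho$ that omits $A\supset B$ contains $A$ and omits $B$. This type is $\rho(v')$ for some $v'\ge v$, so implication demands are met. Any type with core $c$ on any path is the value of some run at any given world $(c,i)$, so quantifier demands are met too. The least core omits $F$. By Lem.~\ref{lem:truth}, $F$ is invalid, a contradiction.

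If $F$ is quantifier-free, then types other than $\Sub(F)$ are states. Given a $4$-strategy refuting $F$, Lem.~\ref{lem:path} yields a path from a state omitting $F$ to $\Sub(F)$. Without its last entry, this path is a labelling that meets all its demands. So again $F$ is invalid.\qed
\end{proof}

We turn to the matching lower bound. For $d\ge1$, number the nodes of the complete binary tree of height $d$ by $1,\ldots,n$, so that each node comes after its left subtree and before its right subtree. We use propositional variables $q_1,\ldots,q_{n+1}$, a unary predicate $p_v$ for each node $v$ other than the root, and a unary predicate $r_u$ for each leaf $u$. Put
\[
[A]_i:=(A\land q_i)\lor q_{i+1}.
\]
This formula carries information about $A$ only where $q_i$ is true and $q_{i+1}$ is false.

At the root $o$, let $D_o:=\bot$ and $C_o:=q_1$. For an inner node $m$ with left child $v$ and right child $v'$, let
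\begin{gather*}
D_v:=D_m\lor p_v(x),\quad C_v:=C_m,\qquad D_{v'}:=D_m,\quad C_{v'}:=C_m\land p_{v'}(x),\\
A_m:=\exists x[p_v(x)]_m\supset\forall x[p_{v'}(x)]_m,\qquad B_m:=\bot.
\end{gather*}
For a leaf $u$, let $A_u:=\exists x[D_u\lor r_u(x)]_u$ and $B_u:=\exists x[C_u\land r_u(x)]_u$. Finally, let
\[
F_d:=\bigvee_{i=1}^{n}(q_i\land A_i\supset B_i\lor q_{i+1}).
\]
This is a monadic one-variable sentence without nested quantifiers. Each node contributes a bounded number of new subformulae, so $|F_d|=O(2^d)$.

\begin{lemma}\label{lem:treevalid}
$F_d$ is valid.
\end{lemma}
\begin{proof}
Otherwise some model has worlds $w_i$ at which $q_i,A_i$ are true and $q_{i+1},B_i$ are false. Linearity and persistence give $w_1<\cdots<w_n$. At an inner node $m$, the truth of $A_m$ shows that $p_v(a)$ is false at $w_m$ for all $a$, or $p_{v'}(a)$ is true at $w_m$ for all $a$. Descend from the root, going left in the first case and right otherwise, until a leaf $u$ is reached.

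If we went left at $m$, then $w_u<w_m$, so every $p_v(a)$ is false at $w_u$. If we went right, then $w_m<w_u$, so every $p_{v'}(a)$ is true at $w_u$. Thus all instances of $D_u$ are false at $w_u$, and all instances of $C_u$ are true. The witness for $A_u$ at $w_u$ is then a witness for $B_u$, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:treestrat}
Some $d$-strategy refutes $F_d$.
\end{lemma}
\begin{proof}
For a node $v$ other than the root, let $I_v$ consist of the subtree at $v$ and the parent of $v$. This is an interval of $W:=\{1,\ldots,n\}$. A \emph{marking} assigns a set $E_v\subseteq\Par$ to each such $v$, so that exactly one of any two siblings receives the empty set. Its \emph{free branch} leads from the root, through nodes with empty sets, to a leaf $u^*$.

A marking determines a model with worlds $W$ and domain $\Par$:
\begin{itemize}
\item $q_i$ is true exactly from world $i$ on.
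\item $p_v(a)$ is false before $I_v$ and true after $I_v$. On $I_v$, it is true iff $a\in E_v$ when $v$ is a left child, and iff $a\notin E_v$ when $v$ is a right child.
\item $r_u(a)$ is false before $u$ and true after $u$. At $u$, it is true iff $C_u[a/x]$ is false there.
\end{itemize}
For an inner node $m$, the two sides of $A_m$ are both false before $m$ and both true after $m$. They agree at $m$ by the condition on siblings. So $A_m$ is true everywhere. For a leaf $u$, the sentence $B_u$ is true exactly after $u$. If $u\ne u^*$, then the branch to $u$ has a node $v$ with some $a\in E_v$. This $a$ makes $D_u$ true or $C_u$ false at $u$, so $A_u$ is true exactly from $u$ on.

Define a labelling $h$ by the usual truth conditions, with one exception: declare $A_{u^*}$ true at $u^*$, and evaluate larger formulae accordingly. The only demand that can be unmet is this existential demand at $u^*$. In $h$, the values of all $A_i$ and $B_i$ are independent of the marking. The $i$th disjunct of $F_d$ is true exactly after $i$, so $F_d$ is false at world $1$.

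Let $\K$ consist of the pairs $(h,J)$ that come from a marking satisfying the following condition.
\begin{quote}
$(\dagger)$\quad If a node of the free branch has height $e$, its subtree contains at most $e$ members of $J$.
\end{quote}
Leaves have height $0$, so $u^*\notin J$. Hence (K1) holds, and (K2) is clear.

For (K3), let $J':=J\cup\{w\}$, where $|J'|\le d$. If $(\dagger)$ holds for $J'$, keep $h$. Otherwise let $v$ be the highest node violating it, of height $e$. Then $v$ is not the root. Let $m$ be its parent and $\bar v$ its sibling. The subtree at $m$ contains at most $e+1$ members of $J'$, and the subtree at $v$ contains at least that many. Therefore $I_{\bar v}\cap J'=\emptyset$.

Change the marking by setting $E_{\bar v}:=\emptyset$ and $E_v:=\{b\}$, for some $b\notin X$. The free branch now passes through $\bar v$ and satisfies $(\dagger)$ for $J'$. Atoms with parameters in $X$ change only within $I_{\bar v}$, and hence so do their combinations by $\land$ and $\lor$. The two sides of $A_m$ change only at $m\in I_{\bar v}$. All other members of $\Phi(F_d)_X$ keep their values. This proves (K3), and Lem.~\ref{lem:move} applies.\qed
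\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every finite calculus $\Calc$ there is a constant $c$ such that $\ell_{\Calc}(F_d)\ge\log_2|F_d|-c$ for all $d$. In $\LNp$, the largest length required by a valid one-variable sentence $F$ with $|F|\le n$ is $\log_2n\pm O(1)$.
\end{theorem}
\begin{proof}
Lem.~\ref{lem:treestrat} and Thm.~\ref{thm:opt} give $\ell_{\Calc}(F_d)\ge d-O(1)$, and $|F_d|=O(2^d)$. For the second claim, choose $d=\log_2n-O(1)$ with $|F_d|\le n$, and use Lem.~\ref{lem:treevalid} and Thm.~\ref{thm:upper}.\qed
\end{proof}

\begin{corollary}
If the sequents of a finite calculus have bounded length, then some valid monadic one-variable sentence has no analytic derivation in it.
\end{corollary}

\section{Sentences with Two Variables}\label{sec:two}

With two variables we can express a form of the infinite pigeonhole principle: finitely many classes, each with a last element, cannot cover an order without a maximum. Our classes will be the stages of a computation. The fact that a class has a last element will be visible at only one world, and a derivation will have to keep almost all of these worlds at once.

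A \emph{two-counter machine} $M$ has labels $1,\ldots,m$. It starts at label $1$ with both counters zero and halts at label $m$. Each label $l<m$ carries either an instruction ``increment counter $i$ and go to $l'$'' or a test ``if counter $i$ is zero go to $l'$, otherwise decrement it and go to $l''$''. It is undecidable whether such a machine halts~\cite{Min67}.

We use a propositional variable $q$, unary predicates $L,U$, and unary \emph{data predicates} $P,T,T',K_1,K_1',K_2,K_2',Q_1,\ldots,Q_m$. When each of $\alpha,\beta$ is a data atom or $\bot$, and $A$ is any formula, put
\begin{align*}
\alpha\preceq\beta&:=(\alpha\supset\beta)\lor q, & {\sim}A&:=A\supset q,\\
\alpha\prec\beta&:={\sim}(\beta\preceq\alpha), & \alpha\approx\beta&:=(\alpha\preceq\beta)\land(\beta\preceq\alpha),\\
\At_l(x)&:=\bot\prec Q_l(x), & \Zero_i(x)&:=K_i(x)\preceq\bot.
\end{align*}
These abbreviations bind more tightly than the connectives. The predicate $P$ orders the elements, $T$ gives the stage of an element, and $K_i$ gives counter $i$ at that stage. Primed predicates give predecessors.

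If $l$ increments counter $i$, let $\Step_l(x,y)$ be
\[
K_{3-i}(y)\approx K_{3-i}(x)\land\At_{l'}(y)\land{\sim}\Zero_i(y)\land K_i'(y)\approx K_i(x).
\]
If $l$ tests counter $i$, let $\Step_l(x,y)$ be
\begin{multline*}
K_{3-i}(y)\approx K_{3-i}(x)\land\big(\Zero_i(x)\supset\At_{l'}(y)\land\Zero_i(y)\big)\\
{}\land\big({\sim}\Zero_i(x)\supset\At_{l''}(y)\land K_i(y)\approx K_i'(x)\big).
\end{multline*}
Next, define
\begin{align*}
\Step(x,y)&:=T(x)\prec T(y)\land T'(y)\preceq T(x)\land\textstyle\bigwedge_{l<m}\big(\At_l(x)\supset\Step_l(x,y)\big),\\
E(y,x)&:=P(y)\prec P(x)\land T(x)\preceq T(y)\supset T(x)\preceq T'(y),\\
\Last(y)&:=\forall x\big((E(y,x)\land U(y))\lor L(y)\big),\\
\Next(x)&:=\exists y\big(\Step(x,y)\land(L(y)\supset U(x))\land\Last(y)\big).
\end{align*}
Let $\Theta$ be the conjunction of the following sentences:
\begin{align}
&\forall x(R(x)\supset q)\quad\text{for each data predicate }R,\label{ax:low}\\
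&\forall x\forall y\big(K_i(x)\approx K_i(y)\supset K_i'(x)\approx K_i'(y)\big)\quad\text{for }i=1,2,\label{ax:fun}\\
&\exists x\big(\At_1(x)\land\Zero_1(x)\land\Zero_2(x)\land T(x)\preceq\bot\big),\label{ax:init}\\
&\forall x\forall y\big(\At_m(x)\supset T(y)\preceq T(x)\big),\label{ax:halt}\\
&\forall x\exists y\big(P(x)\prec P(y)\land\bot\prec T(y)\big).\label{ax:unb}
\end{align}
The sentence we need is monadic and uses only the variables $x,y$:
\[
F_M:=\Theta\supset G,\quad\text{where}\quad G:=\exists x\big(\At_m(x)\lor\Next(x)\supset U(x)\lor q\big).
\]

Suppose that in a model $\val{q}<W$ and every data atom has value at most $\val{q}$. Then $\alpha\preceq\beta$ has value $W$ if $\val{\alpha}\le\val{\beta}$, and value $\val{q}$ otherwise. On these two values, ${\sim},\land,\lor,\supset,\forall,\exists$ behave classically. In such a model, we say that a formula built from comparisons \emph{holds} iff its value is $W$.

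\begin{lemma}\label{lem:mvalid}
If $M$ halts, then $F_M$ is valid.
\end{lemma}
\begin{proof}
Suppose that $\val{F_M}<W$ in some model. Then $\val{\Theta}>\val{G}\ge\val{q}$. By \eqref{ax:low}, every data atom has value at most $\val{q}$. The observation above thus applies, and \eqref{ax:fun}--\eqref{ax:unb} hold.

We claim that if $\At_m(a)$ does not hold, then there is an element $b$ such that $\Step(a,b)$ holds and $E(b,e)$ holds for every $e$. Put $\eta:=\val{U(a)\lor q}$. Since $\val{G}<W$, we have $\val{\At_m(a)\lor\Next(a)}>\eta$, and hence $\val{\Next(a)}>\eta$. So for some $b$ all three conjuncts in $\Next(a)$ have value above $\eta$. From the first, $\Step(a,b)$ holds. From the second, $\val{L(b)}\le\val{U(a)}\le\eta$. The third then gives $\val{E(b,e)}>\eta\ge\val{q}$ for every $e$, which proves the claim.

Start with a witness $a_0$ for \eqref{ax:init}, and use the claim to choose $a_{t+1}$ from $a_t$ as long as $\At_m(a_t)$ does not hold. By \eqref{ax:fun}, the assignment $\val{K_i(a)}\mapsto\val{K_i'(a)}$ is a partial function $\pi_i$ on values. Say that the empty value \emph{codes} $0$ for counter $i$, and that a non-empty value $\xi$ codes $r+1$ if $\pi_i(\xi)$ codes $r$. The definition of $\Step$ gives the following by induction on $t$: if $M$ is at label $l$ after $t$ steps, then $\At_l(a_t)$ holds, and $\val{K_i(a_t)}$ codes the content of counter $i$. As $M$ halts, the sequence ends with some $a_n$ for which $\At_m(a_n)$ holds.

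Apply \eqref{ax:unb} to an $a_t$ with the largest $P$-value. This yields an element $e$ with $\val{T(e)}\ne\emptyset$ and $\val{P(e)}>\val{P(a_t)}$ for all $t\le n$. By \eqref{ax:halt}, $\val{T(e)}\le\val{T(a_n)}$. Whenever $t\ge1$ and $\val{T(e)}\le\val{T(a_t)}$, the formulae $E(a_t,e)$ and $\Step(a_{t-1},a_t)$ give
\[
\val{T(e)}\le\val{T'(a_t)}\le\val{T(a_{t-1})}.
\]
Hence $\val{T(e)}\le\val{T(a_0)}=\emptyset$, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:mstrat}
If $M$ halts after exactly $N\ge2$ steps, then some $(N-1)$-strategy refutes $F_M$.
\end{lemma}
\begin{proof}
Identify $\Par$ with $\mathbb N$, and let $W$ be the order
\[
w_{N+1}<w_N<\cdots<w_0<\cdots<v_3<v_2<v_1.
\]
Let $q$ be true exactly at the worlds $v_i$. Write $\overline r$ for the value $\{v_1,\ldots,v_r\}$, and put $\overline{-1}:=\overline 0=\emptyset$. A \emph{colouring} is a surjection $\kappa:\mathbb N\to\{0,\ldots,N\}$ that is eventually constant, with a \emph{final colour} $j\ge1$.

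A colouring determines a model with domain $\mathbb N$. Suppose that $\kappa(a)=t$, and that after $t$ steps $M$ is at label $l$ with counters $r_1,r_2$. Put
\begin{gather*}
\val{P(a)}=\overline a,\qquad\val{T(a)}=\overline t,\qquad\val{T'(a)}=\overline{t-1},\\
\val{K_i(a)}=\overline{r_i},\qquad\val{K_i'(a)}=\overline{r_i-1},\qquad\val{Q_l(a)}=\overline1,
\end{gather*}
and let $Q_{l'}(a)$ be false everywhere for $l'\neq l$. Let $U(a)$ be true exactly from $w_t$ on, and $L(a)$ exactly after $w_t$.

In this model $\Theta$ has value $W$, and so does every instance of a subformula of $\Theta$ that begins with a quantifier. The formula $\Step(a,b)$ holds iff $\kappa(b)=\kappa(a)+1$. The value of $\Last(b)$ is $\val{U(b)}$ if $\kappa(b)=0$ or $b$ is the largest number of its colour, and is $\val{L(b)}$ otherwise.

Now let $\kappa(a)=t$. If $t=N$, then $\val{\Next(a)}=\val{q}$. If $t<N$, then $\val{L(b)}=\val{U(a)}$ for all $b$ of colour $t+1$, so $\val{\Next(a)}$ is the largest value of $\Last(b)$ for such $b$. Every colour other than $j$ has a largest member. Thus $\Next(a)$ is true exactly from $w_{t+1}$ on, unless $t+1=j$, in which case it is true exactly after $w_j$.

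Define a labelling $h_\kappa$ by the usual truth conditions, with one exception: declare $\Next(a)$ true at $w_j$ whenever $\kappa(a)=j-1$, and evaluate larger formulae accordingly. The only unmet demands are these existential demands at $w_j$. For every $a$, of any colour $t\le N$, the formula $\At_m(a)\lor\Next(a)$ is now true at $w_{t+1}$, while $U(a)\lor q$ is false there. Hence $G$ and $F_M$ are false at $w_{N+1}$.

Observe that the value in $h_\kappa$ of a given member of $\Phi(F_M)$ depends only on the colours of its parameters, except for $\Last(b)$ and the conjunctions having it as a conjunct. The truth of these at the single world $w_{\kappa(b)}$ may also depend on whether $b$ is the largest number of its colour.

Let $\K$ consist of the pairs $(h_\kappa,J)$ with $|J|\le N-1$ and $w_j\notin J$, where $j$ is the final colour of $\kappa$. Conditions (K1) and (K2) hold. In (K3) we keep $\kappa$ unless $w=w_j$. In that case $|J\cup\{w\}|\le N-1$, so we can choose $j'\in\{1,\ldots,N\}$ with $w_{j'}\notin J\cup\{w\}$. Take $n$ larger than all members of $X$ and such that $\kappa$ is constant from $n$ on. Recolour all numbers above $n$ with $j'$.

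The result is a colouring with final colour $j'$, in which members of $X$ keep their colours. Whether a member of $X$ is the largest of its colour can change only if that colour is $j'$, since $n$ retains the colour $j$. So the labelling changes on $\Phi(F_M)_X$ at most at $w_{j'}$. This proves (K3), and Lem.~\ref{lem:move} applies.\qed
\end{proof}

\begin{theorem}[No Computable Bound]\label{thm:two}
For every finite calculus $\Calc$ and every computable $f:\mathbb N\to\mathbb N$, there is a valid monadic two-variable sentence $F$ with $\ell_{\Calc}(F)>f(|F|)$.
\end{theorem}
\begin{proof}
Suppose not, and let $c$ be given by Thm.~\ref{thm:opt}. If $M$ halts after $N\ge2$ steps, then Lem.~\ref{lem:mvalid} and Lem.~\ref{lem:mstrat} give
\[
N-1-c<\ell_{\Calc}(F_M)\le f(|F_M|).
\]
Since $F_M$ is computable from $M$, running $M$ for $f(|F_M|)+c+1$ steps would decide whether it halts.\qed
\end{proof}

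\section{Conclusion}\label{sec:concl}

The unbounded nesting of $\LN$ cannot be removed by passing to another finite calculus with the subformula property. Once its admissible rules are added, the calculus is optimal in sequent length among finite calculi, up to an additive constant. The length required by its analytic derivations is then constant for propositional theorems, logarithmic for one variable, and not computably bounded for two.

Our lower bounds do not address infinite families of schemata, or rules such as the density rule that preserve validity without being sound in every model. Our upper bounds use analytic cuts, and we do not know whether logarithmic length suffices for one variable when cut is omitted from $\LNp$. Last, the variant of $\LN$ for non-constant domains proposed in~\cite{Lyo20} may behave quite differently. Corsi's calculus~\cite{Cor89} suggests that a fixed length could suffice there for the whole logic.

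\appendix
\section{Proofs}\label{app}

\begin{proof}[of Lem.~\ref{lem:truth}]
Let an atom be true at $w$ iff it lies in $s_w$. This valuation is persistent. We argue by induction on $A\in\Phi_X$. The cases of atoms, $\bot$, $\land$, and $\lor$ are immediate. An implication or universal formula in $s_w$ lies in all later states, so it is true at $w$ by the state conditions. If it is not in $s_w$, the witness for its demand shows that it is false at $w$. An existential formula in $s_w$ is true at $w$ because its demand is met. If it is not in $s_w$, then none of its instances is, so it is false at $w$.\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:open}]
Write $\Phi$ for $\Phi(F)$. We consider only linear nested sequents of length at most $k$ with formulae in $\Phi$. Such a sequent is \emph{open} iff it has no $\LNp$-derivation consisting of such sequents. By assumption, ${}\vdash F$ is open. For a position $\pp$ over $X$, let $\G_\pp$ have the components $s_w\vdash\Phi_X\setminus s_w$, in the order of the worlds. Let $\St$ be the set of positions $\pp$ with $\G_\pp$ open.

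\emph{Identities.} For every $A\in\Phi$, the sequent $A\vdash A$ is derivable within length $2$, by induction on $A$. For $A=B\supset C$, the inductive hypothesis, $(iw)$, and $(\supset_l)$ give $A,B\vdash C$. Then $(ew)$ and $(iw)$ give $A\vdash{}\sslash A,B\vdash C$, and we finish with $(\mathit{lift})$ and $(r_1)$. The case of $\forall$ is the same, with $(\forall_l)$ in place of $(\supset_l)$. The remaining cases need no new component.

\emph{Completion.} Let an open sequent have its parameters in a finite non-empty set $X$. Reading $(cut)$ bottom-up, we can add each member of $\Phi_X$ to one side of each component while keeping the sequent open. By $(iw)$, it stays open when repetitions are removed. No formula lies on both sides of a component, since otherwise the sequent would follow from an identity by weakening. By $(\mathit{lift})$, the same argument shows that the antecedents increase from left to right.

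If an antecedent violated a state condition, the sequent would follow by weakening and contraction from one of
\begin{gather*}
\bot\vdash{}\,;\qquad A,A\supset B\vdash B\,;\qquad\forall xA\vdash A[a/x]\,;\qquad A[a/x]\vdash\exists xA\,;\\
A_1,A_2\vdash A_1\land A_2\,;\quad A_1\land A_2\vdash A_i\,;\quad A_i\vdash A_1\lor A_2\,;\quad A_1\lor A_2\vdash A_1,A_2\,.
\end{gather*}
Each of these follows from identities by weakening and one logical rule. So the completed sequent is $\G_\pp$ for some $\pp\in\St$. In particular, completing ${}\vdash F$ gives a position of $\St$ that falsifies it.

\emph{Condition (S1).} If $\qq$ arises from $\pp$ by deleting worlds, then $\G_\pp$ follows from $\G_\qq$ by $(ew)$ and $(iw)$. If $\qq$ is a pull-back of $\pp$, then $\G_\pp$ follows from $\G_\qq$ by substitutions, contractions, and $(iw)$. In both cases $\G_\qq$ is open if $\G_\pp$ is.

\emph{Condition (S2).} Let $\pp\in\St$ have fewer than $k$ worlds, and consider a demand at $w$. By contraction, $\G_\pp$ stays open when we add a second copy of the demanded formula to the component of $w$.

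For $\exists xA$, read $(\exists_l)$ bottom-up on this copy, with a new parameter, and complete the result. For an implication or universal formula $C$, read $(r_2)$ bottom-up on the copy. Either its left premise is open, or the copy moves one component to the right and the sequent stays open. If the copy is in the last component, use $(r_1)$. We thus obtain an open sequent consisting of $\G_\pp$ with $\widehat C$ inserted somewhere after the component of $w$, and we complete it.

In either case the resulting position extends $\pp$, since $\G_\pp$ already decides every old formula at every old world. It also meets the demand. For $C=\forall xA$, this is because $A[a/x]$ is missing from a later state, and hence from the state at $w$.\qed
\end{proof}

\end{document}
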